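\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\halmos}{\hfill\mbox{$\Box$}\medskip}
\newtheorem{teo}{Theorem}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{definition}[teo]{Definition}

\begin{document}

\title{On the possible $\al$-covariances of symmetric stable linear
processes and their relation to memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paulauskas expressed the $\al$-covariance of a linear process with
symmetric $\al$-stable innovations through its filter. We solve the
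inverse problem at non-zero lags. For each $0<\al<2$, a sequence
$(r_n)_{n\ge1}$ is such an $\al$-covariance if and only if it consists of
the Fourier coefficients of a non-negative, even, integrable and lower
semicontinuous function $f$. The lag zero can be prescribed as well if the
minimum of $f$ exceeds $1-\pi/4$ times its mean, and this constant is the
best possible. The same holds for linear fields.

If such an $f$ satisfies the last condition and is of order
$|\la|^{-\eta}$ at the origin, $0\le\eta<1$, we find all memory parameters
of the linear processes having exactly this $\al$-covariance. For
$1<\al<2$ they fill the interval $(-1/\al,\ \eta(1-1/\al)]$. The upper
bound comes from an inequality for sums of arbitrary jointly symmetric
stable variables of index $1<\al<2$.
\end{abstract}

\section{Introduction}

Two facts make covariance convenient in the study of Gaussian linear
processes. We know which sequences are their covariance functions, and the
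covariance function determines the growth of partial sums, hence the memory
of the process. In this paper we ask what becomes of these two facts when
the innovations are stable.

Throughout, $0<\al<2$. A symmetric $\al$-stable ($S\al S$) vector
$(X_1,X_2)$ has characteristic function
$\exp\{-\int|t_1s_1+t_2s_2|^\al\,\Gamma(ds)\}$, where $\Gamma$ is a finite
symmetric measure on the unit circle; see \cite{ST}. Its $\al$-covariance,
later also called spectral covariance, is
$$
\rho(X_1,X_2)=\int s_1s_2\,\Gamma(ds).
$$
This notion is due to Paulauskas \cite{P76,P13}. Let $\varepsilon_j$,
$j\in\Z$, be independent with characteristic function $\exp(-|t|^\al)$.
By a {\it filter} we mean a real sequence $c=(c_j)_{j\ge0}$ with
$\sum|c_j|^\al<\infty$, extended by zero to $j<0$. By a {\it linear
process} we always mean
\begin{equation}\label{lin}
X_k=\sum_{j\ge0}c_j\varepsilon_{k-j},\qquad k\in\Z .
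\end{equation}
The first theorem of \cite{P13} gives, for $\rho_n=\rho(X_0,X_n)$,
\begin{equation}\label{rho}
\rho_n=\sum_jV(c_j,c_{j+n}),\qquad
V(x,y)=\frac{xy}{(x^2+y^2)^{1-\al/2}},\quad V(0,0)=0 .
\end{equation}

The later work known to us reads (\ref{rho}) from right to left.
Damarackas and Paulauskas \cite{DP14,DP16} found the asymptotics of the
$\al$-covariance of processes and fields with filters of power type; see
also the thesis \cite{D17}. The closest general result connecting $\rho_n$
with partial sums is that of Dabrowski and Jakubowski \cite{DJ}. If
$1<\al<2$ and a stationary, jointly stable sequence is {\it associated}
and has summable $\al$-covariances, then its centered sums divided by
$n^{1/\al}$ have a stable limit. This was carried over to associated
fields in \cite{DP17} and to associated regularly varying sequences in
\cite{J}. For general filters the relation between $\al$-covariance and
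memory was left as an open problem in \cite[Section 4.1]{P13}.

Our first aim is to describe the range of the map $c\mapsto\rho$. We show
that $\rho$ always has a spectral density and that this density is lower
semicontinuous. At non-zero lags there is no other restriction
(Theorem~\ref{main}). Thus the class of possible sequences
$(\rho_n)_{n\ge1}$ is the same for all $0<\al<2$, and it is strictly
smaller than for $\al=2$. When $\rho_0$ is prescribed too, we do not obtain
a full description. We prove that it suffices for the minimum of the
density to exceed $1-\pi/4$ times its mean, and that no smaller constant
works.

Our second aim is the problem of memory. For $1<\al<2$ we bound the scale
of a sum of jointly $S\al S$ variables by means of their
$\al$-covariances, with no assumption of association or stationarity
(Theorem~\ref{ineq}). For densities which satisfy the above sufficient
condition and behave like a power at the origin, we then show that every
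memory parameter allowed by this bound occurs, while the whole
$\al$-covariance function is kept fixed (Theorem~\ref{memory}).

Several of our tools have a history. Comparing $\al$-covariance with the
integral of a product of truncated coordinates against the L\'evy measure
is an idea of \cite{DJ,J}; we replace truncation by a function which gives
an identity. Positive definiteness is known for related measures of tail
dependence, such as the extremogram \cite{DM} and the tail pairwise
dependence function at tail index two \cite{MC}. Random rounding of a
bounded sequence is a standard way to obtain finitely valued sequences with
given covariances; for that subject see \cite{EL} and the references there.
We also use the Golay--Rudin--Shapiro polynomials \cite{R}.

Section 2 contains the inverse theorem for processes and for fields.
In Section 3 we pass to general stable vectors and prove the inequality for
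sums and the optimality of $1-\pi/4$. Section 4 deals with memory, and
Section 5 with some remaining questions.

\section{Linear processes and fields}

\subsection{Linear processes}

We identify the circle $\T$ with $(-\pi,\pi]$ and write
$$
\hat f(n)=\frac1{2\pi}\int_\T f(\la)e^{in\la}\,d\la,\qquad \bar f=\hat f(0).
$$
Let $\cL$ be the class of even, integrable, lower semicontinuous functions
$f:\T\to[0,\infty]$. We call $f\in\cL$ {\it admissible} if
\begin{equation}\label{adm}
\min f>(1-\pi/4)\,\bar f .
\end{equation}
Recall that each $f\in\cL$ is the pointwise limit of an increasing sequence
of continuous even functions which are not less than $\min f$.

Let $\cH$ be the complex Hilbert space $L^2((0,\infty),\mu)$, where
$$
\mu(dr)=\kappa\,r^{-1-\al}dr,\qquad \kappa=2/\Gamma(1-\al/2)
$$
(from now on $\Gamma$ is Euler's function). Put $\varphi(x)=xe^{-x^2}$,
and for $x\in\R$ let $\psi(x)\in\cH$ be the function
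$r\mapsto\varphi(rx)$. Then
\begin{equation}\label{gram}
\langle\psi(x),\psi(y)\rangle
=\kappa\,xy\int_0^\infty r^{1-\al}e^{-r^2(x^2+y^2)}dr=V(x,y).
\end{equation}
In particular $\|\psi(x)\|^2=2^{\al/2-1}|x|^\al$. So for any filter we may
define
$$
\Psi_c(\la)=\sum_j\psi(c_j)e^{ij\la},\qquad h_c(\la)=\|\Psi_c(\la)\|^2,
$$
the series converging in $L^2(\T;\cH)$. The function $h_c$ is even, since
$\Psi_c(-\la)$ is the complex conjugate of $\Psi_c(\la)$.

Finally, let $B_j=\sum_{i\le j}c_i$. The sum $S_n=X_1+\dots+X_n$ equals
$\sum_j(B_{n-j}-B_{-j})\varepsilon_j$. Its scale parameter
$\sigma_n=\sigma_n(c)$ is therefore given by
$$
\sigma_n^\al=\sum_{j\in\Z}|B_{j+n}-B_j|^\al .
$$

\begin{teo}\label{main}
Let $0<\al<2$.
\begin{description}
\item[(i)] For every filter $c$ the function $h_c$ coincides almost
everywhere with some $f\in\cL$, and $\rho_n=\hat f(n)$ for all $n\in\Z$.
\item[(ii)] For every admissible $f$ there is a linear process with
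$\rho_n=\hat f(n)$ for all $n\in\Z$. It can be chosen so that
$\sup_n\sigma_n<\infty$.
\item[(iii)] The first assertion of {\rm (ii)} becomes false if $1-\pi/4$
in {\rm (\ref{adm})} is replaced by a smaller number.
\end{description}
Consequently, a sequence $(r_n)_{n\ge1}$ coincides with $(\rho_n)_{n\ge1}$
for some linear process if and only if $r_n=\hat f(n)$, $n\ge1$, for some
$f\in\cL$.
\end{teo}

The last statement follows from (i) and (ii), because adding a large
constant makes any $f\in\cL$ admissible. Part (iii) is proved in
Section 3.

\medskip
{\it Proof of Theorem \ref{main}(i).} Parseval's identity, (\ref{gram})
and (\ref{rho}) give $\hat h_c(n)=\rho_n$. Consider the functional
$u\mapsto\int ru(r)\,\mu(dr)$ on the dense subspace of those $u\in\cH$
which have compact support in $(0,\infty)$. It is unbounded, since
$\int r^2\mu(dr)=\infty$. Hence its kernel $D$ is dense in $\cH$. For
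$u\in D$,
$$
|\langle\psi(x),u\rangle|
=\Big|\int(\varphi(rx)-rx)u(r)\,\mu(dr)\Big|\le C_u|x|^3 .
$$
As $\sum|c_j|^3<\infty$, the function $\langle\Psi_c,u\rangle$ coincides
a.e.\ with a continuous function $F_u$. Let $u$ run over a countable subset
of $D$ which is dense in the unit sphere of $\cH$, and put
$f(\la)=\sup_u\max(|F_u(\la)|^2,|F_u(-\la)|^2)$. This function is even,
lower semicontinuous and equal to $h_c$ a.e. \halmos

The proof of (ii) has two stages. We first write $f$ as a sum of the
densities of countably many finite filters. We then place rescaled copies
of these inside one filter, and correct the errors caused by their
interaction.

A {\it word} of length $m$ is a real vector $q=(q_0,\dots,q_{m-1})$,
regarded as a filter. It is {\it balanced} if $\sum q_j=0$. The {\it cost}
of a filter is $T(c)=\sum_j|B_j|^\al$. It is finite for balanced words, and
it is additive when balanced words are written on disjoint intervals. Also
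\begin{equation}\label{cost}
\bar h_c\le4T(c),\qquad \sigma_n(c)^\al\le4T(c).
\end{equation}
Multiplying a filter by $v>0$ multiplies both $h_c$ and $T(c)$ by $v^\al$.

Let $\zeta$ be a word with entries in $\{-1,0,1\}$ whose non-zero entries
are at distance at least $m$ from one another. The convolution $\zeta*q$
consists of disjoint copies of $\pm q$. Since $\psi$ is odd,
\begin{equation}\label{conv}
\Psi_{\zeta*q}(\la)=\Big(\sum_j\zeta_je^{ij\la}\Big)\Psi_q(\la).
\end{equation}
The word $\zeta*q$ is balanced if $\zeta$ or $q$ is. In the latter case
$T(\zeta*q)=T(q)\sum\zeta_j^2$.

A {\it representation} of a function $g$ is an at most countable family
$\cQ$ of balanced words such that $g=\sum_{q\in\cQ}h_q$. Its cost is
$\sum_{q\in\cQ}T(q)$. We call $g$ {\it elementary} if it has a
representation by finitely many words. If $q$ is a random balanced word
with finitely many values, then, by scaling, $\E h_q$ is elementary, with a
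representation of cost $\E T(q)$.

We need one random sequence. Let $\Lambda$ and $U$ be independent random
points of $\T$, with $U$ uniform. Given $(\Lambda,U)$, let $\xi_j$,
$j\in\Z$, be independent, and let $\xi_j$ equal the sign of
$\cos(j\Lambda+U)$ with probability $|\cos(j\Lambda+U)|$ and zero
otherwise. This sequence is stationary, and
\begin{equation}\label{xi}
\E\xi_0^2=\frac2\pi,\qquad
\E\xi_0\xi_n=\frac12\,\E\cos n\Lambda\quad(n\ne0).
\end{equation}

\begin{lem}\label{rep}
{\rm (a)} There is $K=K(\al)$ with the following property. If $g\in\cL$,
$t>0$ and $t\ge K\bar g$, then $t+g$ has a representation of cost at most
$Kt$.

{\rm (b)} Every admissible function has a representation of finite cost.
\end{lem}

{\it Proof of Lemma \ref{rep}.} For a continuous even $g$, let
$N(g)\in[0,\infty]$ be the infimum of those $M$ for which $g$ is a uniform
limit of functions represented by finitely many words at cost at most $M$.
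The functional $N$ is subadditive and positively homogeneous. Let $\cP$ be
the space of real even trigonometric polynomials of degree at most $4$. The
constants $C_i$ below depend only on $\al$.

{\it Step 1. For each continuous even $g\ge0$ there is $p\in\cP$ with
$\|p\|_\infty\le C_1\bar g$ and $N(g+p)\le C_1\bar g$.}

Take the balanced word $q^*=(2,-1,-1)$. The vectors $\psi(1)$ and $\psi(2)$
are linearly independent, so $h_{q^*}$ is a strictly positive trigonometric
polynomial of degree $2$. We may assume $g\ne0$ and, by homogeneity, that
$g_1=g/h_{q^*}$ has mean one. Then $\bar g\ge\min h_{q^*}$. Let $\Lambda$
have density $g_1/(2\pi)$.

Toss a fair coin at each integer, independently of $\xi$. Let $\chi_j$ be
the indicator that the tosses at $j,j+1,j+2$ give $1,0,0$, and put
$\zeta_j=\xi_j\chi_j$. The non-zero entries of $\zeta$ are at distance at
least $3$. By (\ref{xi}), the number $128\,\E\zeta_0\zeta_n$ equals
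$32/\pi$ for $n=0$, zero for $|n|=1,2$, and $\hat g_1(n)$ for $|n|\ge3$.
These are the Fourier coefficients of $g_1+p_1$, where $p_1$ is an even
trigonometric polynomial of degree at most $2$, bounded by an absolute
constant. By (\ref{conv}) and Fej\'er's theorem,
$$
128\,L^{-1}\,\E h_{(\zeta_0,\dots,\zeta_{L-1})*q^*}
\longrightarrow g+h_{q^*}p_1\qquad(L\to\infty)
$$
uniformly. The left side is elementary with cost at most $128\,T(q^*)$.
So we can take $p=h_{q^*}p_1$.

{\it Step 2. For every word $q$, balanced or not, and every $\epsilon>0$
there is $p\in\cP$ with $\|p\|_\infty\le\epsilon$ and $N(h_q+p)<\infty$.}

Let $q$ have length $m$ and let $L$ be even. Let $\zeta$ have $L/2$ entries
$1$ and $L/2$ entries $-1$, in uniformly random order, at the places
$0,m,\dots,(L-1)m$, and zeros elsewhere. The product of two different signs
has mean $-1/(L-1)$. With $D_L(\la)=\sum_{j=0}^{L-1}e^{ij\la}$ we get
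$$
h_q(\la)=\frac{L-1}{L^2}\,\E h_{\zeta*q}(\la)
+h_q(\la)\frac{|D_L(m\la)|^2}{L^2}.
$$
The first term is elementary. The second is non-negative and has mean at
most $\|h_q\|_\infty/L$. It remains to apply Step 1 to it, with $L$ large.

{\it Step 3. For continuous even $g\ge0$,}
\begin{equation}\label{Nbound}
N(t+g)\le C_3t\qquad\mbox{whenever } t\ge C_3\bar g .
\end{equation}

The set $\mathcal C=\{p\in\cP:N(p)<\infty\}$ is a convex cone. Step 2,
applied to the words $(1,0,\dots,0,\pm1)$, shows that its closure contains
$1\pm\cos k\la$ for $1\le k\le4$. Hence the closure contains a
neighbourhood of $1$ in $\cP$. In finite dimension a convex set has the
same interior as its closure, and a finite convex function on an open
convex set is continuous. So $N$ is bounded on a neighbourhood of $1$ in
$\cP$. Thus $N(t-p)\le C_2t$ for $p\in\cP$ and $t\ge C_2\|p\|_\infty$.
Taking $p$ from Step 1 and using $N(t+g)\le N(g+p)+N(t-p)$, we get
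(\ref{Nbound}).

{\it Step 4. Proof of {\rm (a)}, with $K=2C_3$.} Write
$g=\sum_{k\ge1}g_k$ with continuous even $g_k\ge0$. Choose
$t_k>C_3\bar g_k$ with $\sum t_k=t$. Starting from $e_0=0$, we choose
elementary functions $s_k$, of cost at most $Kt_k$, for which
$$
e_k:=t_k+g_k+e_{k-1}-s_k
$$
is so small that
$$
\|e_k\|_\infty\le1/k,\qquad
t_{k+1}-\|e_k\|_\infty\ge C_3(\bar g_{k+1}+2\|e_k\|_\infty).
$$
For $k=1$ this is possible by (\ref{Nbound}). The last inequality allows us
to apply (\ref{Nbound}) to the number $t_{k+1}-\|e_k\|_\infty$ and the
function $g_{k+1}+e_k+\|e_k\|_\infty$. This gives
$N(t_{k+1}+g_{k+1}+e_k)\le C_3t_{k+1}$, so the induction continues. Summing
over $k$, we get $\sum s_k=t+g$.

{\it Step 5. Proof of {\rm (b)}.} A continuous admissible function is a
positive multiple of $g/2+2/\pi-1/2$, where $g\ge0$ is continuous and even
and $\bar g=1$. Let $\Lambda$ have density $g/(2\pi)$. By (\ref{xi}) and
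Fej\'er's theorem, our function is a uniform limit of positive multiples of
$\E h_{(\xi_0,\dots,\xi_{L-1})}$. By Step 2 it is then a uniform limit of
elementary functions.

Now let $f$ be any admissible function. Choose $t>0$ so that $f-t$ is still
admissible, and let $0<\epsilon<t$. There is a continuous even $f_1$ with
$\min f-t\le f_1\le f-t$ and $\bar f-t-\bar f_1\le\epsilon$. It is
admissible, so $\|f_1-s\|_\infty\le\epsilon$ for some elementary $s$. Then
$f-s=(t-\epsilon)+g'$, where $g'\in\cL$ has mean at most $3\epsilon$. For
small $\epsilon$, part (a) applies to $f-s$. \halmos

For use in Section 4 we carry out the second stage in a form which allows a
part of the filter to be given in advance.

\begin{prop}\label{complete}
Let $f$ be admissible, let $0\le\eta<1$, and suppose that
$\inf_{\la\ne0}|\la|^\eta f(\la)>0$. Let $a=(a_j)_{j\ge0}$ be a filter
which has arbitrarily long runs of zeros and for which
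$|\la|^{\eta/2}\Psi_a(\la)$ coincides a.e.\ with a continuous function
$\T\to\cH$. Then there are $t>0$ and a filter $b$ such that
$$
T(b)<\infty\qquad\mbox{and}\qquad h_{ta+b}=f\quad\mbox{a.e.}
$$
\end{prop}

{\it Proof of Proposition \ref{complete}.} Put
$w(\la)=1+\tau|\la|^{-\eta}$, where $0<\tau<1/2$. If $e$ is continuous and
even and $\|e\|_\infty\le\tau$, then $w(1-e)-(1-\tau)$ belongs to $\cL$ and
has mean $O(\tau)$. By Lemma~\ref{rep}(a) we can fix $\tau$ so that, for
every such $e$,
\begin{equation}\label{reserve}
w(1-e)\ \mbox{ has a representation of cost at most }K .
\end{equation}
Write $\Phi_c=w^{-1/2}\Psi_c$. By assumption $\Phi_a$ has a continuous
version, which we use, and $w\le Cf$ outside the origin. Consider
$$
f_0=f-w\,(t^\al\|\Phi_a\|^2+\epsilon),
$$
with $f_0(0)=\infty$ if $\eta>0$. Outside the origin $f_0/f\to1$ uniformly
as $t,\epsilon\to0$ (on the set where $f$ is finite). So we can fix
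$t,\epsilon>0$ for which $f_0$ is admissible. Let $\cQ_0$ be a
representation of $f_0$ of finite cost, and let $c^{(0)}=ta$.

We construct filters $c^{(k)}$, with $\Phi_{c^{(k)}}$ continuous, and
families $\cQ_k$ of balanced words of finite total cost, such that
\begin{equation}\label{invariant}
h_{c^{(k)}}+\sum_{q\in\cQ_k}h_q+\epsilon2^{-k}w=f\quad\mbox{a.e.}
\end{equation}
This holds for $k=0$. Suppose it holds for $k$. Choose a word $q\in\cQ_k$
of largest cost, and let $m$ be its length.

For each $L=2^l$ there are polynomials $P,Q$ of degree $L-1$, with
coefficients $\pm1$, such that $|P|^2+|Q|^2=2L$ on the unit circle
\cite{R}. Put $v=(2L)^{-1/\al}$. Let $q'$ and $q''$ consist of $L$
consecutive copies of $vq$, with signs given by the coefficients of $P$ and
of $Q$, respectively. By (\ref{conv}),
\begin{equation}\label{split}
h_{q'}+h_{q''}=h_q,\qquad T(q')=T(q'')=T(q)/2,
\end{equation}
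and
$$
\Psi_{q'}(\la)=\frac{P(e^{im\la})}{\sqrt{2L}}\,U_v\Psi_q(\la),\qquad
\mbox{where }\ (U_vu)(r)=v^{-\al/2}u(vr).
$$
Form $c^{(k+1)}$ by writing $q'$ into a run of zeros of $c^{(k)}$, starting
at a place $s$ to the right of all words inserted earlier. Then
$\Psi_{c^{(k+1)}}=\Psi_{c^{(k)}}+e^{is\la}\Psi_{q'}$, and so
\begin{equation}\label{cross}
h_{c^{(k+1)}}=h_{c^{(k)}}+h_{q'}+we_k,\qquad
e_k=2\,{\rm Re}\,\langle\Phi_{c^{(k)}},e^{is\la}\Phi_{q'}\rangle .
\end{equation}
The function $e_k$ is continuous and even. Whatever $s$ is,
$$
|e_k(\la)|\le2\,|\langle\Phi_{c^{(k)}}(\la),U_v\Phi_q(\la)\rangle| .
$$

The operators $U_v$ are unitary. If $u_1,u_2$ have compact supports in
$(0,\infty)$, then $\langle u_1,U_vu_2\rangle=0$ for small $v$. Hence
$\langle u_1,U_vu_2\rangle\to0$ as $v\to0$, uniformly for $u_1,u_2$ in
compact subsets of $\cH$. The ranges of $\Phi_{c^{(k)}}$ and $\Phi_q$ are
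compact. So we can choose first $L$, and then $s$, in such a way that
$\|e_k\|_\infty\le\tau\epsilon2^{-k-1}$.

By (\ref{reserve}), the function $w(\epsilon2^{-k-1}-e_k)$ has a
representation of cost at most $K\epsilon2^{-k-1}$. We obtain $\cQ_{k+1}$
from $\cQ_k$ by replacing $q$ with $q''$ and adjoining the words of this
representation. By (\ref{split}) and (\ref{cross}), relation
(\ref{invariant}) holds for $k+1$.

It remains to pass to the limit. Let $T_1,T_2,\dots$ list the costs of the
words of $\cQ_0$ and of all words adjoined later, each taken at the moment
it is introduced. Then $\sum T_i<\infty$. At step $k$ the cost of one
member of the family is halved, and the other half, say $\gamma_k$, is the
cost of the inserted word. Therefore $\sum\gamma_k\le\sum T_i$, and
$\gamma_k\to0$. As we always chose a word of largest cost,
$$
\sum_{q\in\cQ_k}T(q)\le\sum_i\min(T_i,2\gamma_k)\longrightarrow0 .
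$$
By (\ref{cost}) and (\ref{invariant}), $h_{c^{(k)}}\to f$ in $L^1(\T)$.

Let $b$ consist of all inserted words, in their places. Then
$T(b)=\sum\gamma_k<\infty$, and in particular $\sum|b_j|^\al<\infty$. Hence
$\Psi_{c^{(k)}}\to\Psi_{ta+b}$ in $L^2(\T;\cH)$, and $h_{ta+b}=f$ a.e.
\halmos

{\it Proof of Theorem \ref{main}(ii).} Apply Proposition~\ref{complete}
with $a=0$ and $\eta=0$, and use part (i) and (\ref{cost}). \halmos

Let us compare this with $\al=2$, where $V(x,y)=xy$. By Szeg\H{o}'s
factorization theorem, every even integrable function bounded away from
zero is then the spectral density of a one-sided moving average. No
semicontinuity is needed.

\medskip
{\bf Example 1.} Let $F\subset\T$ be a symmetric, closed, nowhere dense set
of positive measure, and let $r_n$, $n\ge1$, be the Fourier coefficients of
its indicator. They are covariances of a Gaussian linear process. They are
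not $\al$-covariances of a linear process for any $\al<2$. Indeed,
otherwise some $f\in\cL$ would equal $C+{\bf 1}_F$ a.e., and the open set
$G=\{f>C+1/2\}$ would differ from $F$ by a null set. The set $G\setminus F$
is then open and null, hence empty. So $G\subset F$ and $G$ is empty, which
is impossible.

\subsection{Linear fields}

Consider $X_{\bf k}=\sum_{{\bf j}\in\Z_+^d}c_{\bf j}\varepsilon_{{\bf
k}-{\bf j}}$, ${\bf k}\in\Z^d$, with independent standard $S\al S$
innovations and $\sum|c_{\bf j}|^\al<\infty$. If $c$ is extended by zero,
then $\rho_{\bf n}=\rho(X_{\bf 0},X_{\bf n})$ equals
$\sum_{\bf j}V(c_{\bf j},c_{{\bf j}+{\bf n}})$; see \cite{P13,DP16}. We
define $\cL$ and admissibility on $\T^d$ as before, with normalized
Lebesgue measure. Here ``even'' means $f(-\la)=f(\la)$.

\begin{teo}\label{fields}
Let $0<\al<2$ and $d\ge1$. The $\al$-covariance of a linear field is the
Fourier transform of a function in $\cL$. Every admissible function arises
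in this way, and the constant $1-\pi/4$ cannot be decreased. In particular,
the possible families $(\rho_{\bf n})_{{\bf n}\ne{\bf 0}}$ are exactly the
families $(\hat f({\bf n}))_{{\bf n}\ne{\bf 0}}$, $f\in\cL$.
\end{teo}

{\it Proof of Theorem \ref{fields}.} The proof of Theorem~\ref{main}(i)
does not use the dimension. For the converse, let words be arrays on boxes.
Allow all words, balanced or not, and take $\bar h_q$ as the cost of $q$.
The cost of a representation is then the mean of the represented function.

Define $\xi_{\bf j}$ by means of $\cos({\bf j}\cdot\Lambda+U)$, with
$\Lambda\in\T^d$. As in Step 5, Fej\'er's theorem for cubes shows that
every continuous admissible function is a uniform limit of elementary ones.
Since $1/2>1-\pi/4$, this gives (\ref{Nbound}) with $C_3=2$. Steps 4 and 5
now yield Lemma~\ref{rep}. In the proof of Proposition~\ref{complete} take
$a=0$ and $w=1$, arrange the copies of $vq$ along the first axis, and insert
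the words into disjoint boxes of $\Z_+^d$. Nothing else changes.

For optimality take the function of Proposition~\ref{sharp} below as a
function of $\la_1$, and restrict the field to the first axis. \halmos

\section{$\al$-covariance for stable vectors and sequences}

Every $S\al S$ vector has the law of a vector of stochastic integrals
$X_k=\int_Eu_k\,dM$, where $M$ is an $S\al S$ random measure with control
measure $m$; see \cite[Chapter 3]{ST}. The scale parameter $\|X_k\|_\al$
satisfies $\|X_k\|_\al^\al=\int|u_k|^\al dm$. By \cite[Section 3]{P13} and
(\ref{gram}),
\begin{equation}\label{general}
\rho(X_j,X_k)=\int_EV(u_j,u_k)\,dm
=\int_E\langle\psi(u_j),\psi(u_k)\rangle\,dm .
\end{equation}
So the matrix of pairwise $\al$-covariances is non-negative definite. The
next result is a one-sided substitute for the formula for the variance of a
sum.

\begin{teo}\label{ineq}
Let $1<\al<2$ and $C_\al=\al\,\Gamma(2-\al/2)/(2(\al-1)^2)$. Every
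$S\al S$ vector $(X_1,\dots,X_n)$ satisfies
\begin{equation}\label{sum}
\Big\|\sum_kX_k\Big\|_\al^\al\le
\Big(\sum_k\|X_k\|_\al^\al\Big)^{2-\al}
\Big(C_\al\sum_{j,k}\rho(X_j,X_k)\Big)^{\al-1}.
\end{equation}
\end{teo}

{\it Proof of Theorem \ref{ineq}.} For real $x_1,\dots,x_n$ put
$$
S=\Big|\sum x_k\Big|,\qquad A=\sum|x_k|^\al,\qquad
W=\Big\|\sum\psi(x_k)\Big\|^2 .
$$
Suppose $S>0$ and define $R$ by $R^{\al-1}=S/A$. We have
$|x-\varphi(x)|\le\min(|x|,|x|^3)\le|x|^\al$. Hence, for $0<r<R$,
$$
\Big|\sum_k\varphi(rx_k)\Big|\ge rS-r^\al A=rS\big(1-(r/R)^{\al-1}\big).
$$
It follows that
$$
W\ge\kappa S^2R^{2-\al}\int_0^1y^{1-\al}(1-y^{\al-1})^2dy
=\kappa S^2R^{2-\al}\,\frac{2(\al-1)^2}{\al(2-\al)}
=\frac{S^2R^{2-\al}}{C_\al}.
$$
Raising this to the power $\al-1$ gives
$S^\al\le A^{2-\al}(C_\al W)^{\al-1}$, which also holds when $S=0$. Now put
$x_k=u_k(x)$ and integrate over $E$. H\"older's inequality, with exponents
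$1/(2-\al)$ and $1/(\al-1)$, and (\ref{general}) give (\ref{sum}). \halmos

Note that $C_\al\to1$ as $\al\to2$, and that for $\al=2$ the two sides of
(\ref{sum}) are equal. For $1<\al<2$ and a stationary $S\al S$ sequence
with $\sum|\rho_n|<\infty$, the theorem gives
$\|S_n\|_\al=O(n^{1/\al})$. Thus the bound on growth contained in the limit
theorem of \cite{DJ} holds without association. Non-degeneracy of the limit
does not, as Theorem~\ref{main}(ii) with $f=1$ shows.

The next proposition implies Theorem~\ref{main}(iii). It shows that the
constant cannot be improved even by leaving the class of linear processes.

\begin{prop}\label{sharp}
Let $0<\al<2$ and $0\le\theta<1-\pi/4$. There is an even trigonometric
polynomial $f\ge\theta$, with $\bar f=1$, such that no stationary $S\al S$
sequence has $\rho_n=\hat f(n)$ for all $n\in\Z$.
\end{prop}

{\it Proof of Proposition \ref{sharp}.} Fix $\gamma$ with
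$\pi/4<\gamma<1-\theta$. Let $p\ge3$ be an integer and $\omega=2\pi/p$.
On $\R^p$ we use the scalar product $(y,z)$ and the norms $|y|_1$, $|y|_2$,
$|y|_\infty$ given by the uniform probability on $\{0,\dots,p-1\}$. Let
$\Pi$ be the orthogonal projection onto the plane of vectors
$y_k=a\cos(k\omega+s)$, $a\ge0$, $s\in\R$, and write $y^\perp=y-\Pi y$.
For a vector of this plane,
$$
|y|_2=a/\sqrt2,\qquad |y|_\infty\ge a\cos(\pi/p),\qquad
|y|_1\ge a(2/\pi-\pi/p).
$$
We can therefore fix $p$ so that $(y,z)\le\gamma|y|_\infty|z|_1$ on the
plane. Since all norms on $\R^p$ are equivalent, for arbitrary
$y,z\in\R^p$ we get
\begin{equation}\label{plane}
(\Pi y,\Pi z)\le\gamma|y|_\infty|z|_1
+C_p\big(|y^\perp|_2|z|_2+|y|_2|z^\perp|_2\big).
\end{equation}

Define trigonometric polynomials $f_L$ by
$$
\hat f_L(0)=1,\qquad
\hat f_L(n)=(1-\theta)(1-|n|/L^2)_+\cos n\omega\quad(n\ne0).
$$
Positivity of the Fej\'er kernel gives $f_L\ge\theta$. Suppose that, for
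every $L$, $\hat f_L$ is the $\al$-covariance of a stationary $S\al S$
sequence. Represent its terms $X_0,\dots,X_{Lp-1}$ by kernels $u_k$ on
$(E,m)$, all depending on $L$. Since $\rho_0=1$, we have
$\int|u_k|^\al dm=A$, where $A=2^{1-\al/2}=\|\varphi\|^{-2}$.

For a real $g\in\cH$, extended to an odd function on $\R$, define
$Y^g:E\times(0,\infty)\to\R^p$ by
$$
Y_k^g(x,r)=\frac1L\sum_{l=0}^{L-1}g\big(ru_{k+lp}(x)\big),\qquad 0\le k<p .
$$
Integrals of these functions are taken with respect to $m\otimes\mu$. By
convexity and the scaling property of $\mu$,
\begin{equation}\label{contr}
\int|Y^g|_2^2\le A\|g\|^2,\qquad \int|Y^g|_1\le A\int|g|\,d\mu .
\end{equation}
By (\ref{general}), as $L\to\infty$,
$$
\int Y^\varphi_kY^\varphi_{k'}
=\frac1{L^2}\sum_{l,l'}\hat f_L\big(k-k'+(l-l')p\big)
\longrightarrow(1-\theta)\cos(k-k')\omega .
$$
The limit matrix is $(1-\theta)(p/2)\Pi$. Hence
\begin{equation}\label{limits}
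\int|\Pi Y^\varphi|_2^2\to1-\theta,\qquad
\int|(Y^\varphi)^\perp|_2^2\to0 .
\end{equation}

We claim that the second relation holds with any real $g\in\cH$ in place of
$\varphi$. By (\ref{contr}), the functions for which it holds form a closed
subspace. This subspace is invariant under dilations of the argument, so it
contains $\psi(s)$ for all $s>0$. If $g$ is orthogonal to all of these,
then $\int_0^\infty g(r)r^{-\al}e^{-s^2r^2}dr=0$ for all $s>0$, and $g=0$
by uniqueness of the Laplace transform. The claim follows.

For $t>0$ let $g_t$ be the indicator of $\{r>0:\varphi(r)>t\}$. These sets
are nested and have finite $\mu$-measure. Let $s\le t$. We have
$|Y^{g_s}|_\infty\le1$. So (\ref{plane}), (\ref{contr}), the claim and the
Cauchy--Schwarz inequality give
$$
\limsup_{L\to\infty}\int(\Pi Y^{g_s},\Pi Y^{g_t})
\le\gamma A\int g_t\,d\mu=\gamma A\langle g_s,g_t\rangle .
$$
For the finite sum $g=\epsilon\sum_{i\ge1}g_{i\epsilon}$ it follows that
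$\limsup_L\int|\Pi Y^g|_2^2\le\gamma A\|g\|^2$. As $\epsilon\to0$, this sum
tends to $\varphi$ in $\cH$, by dominated convergence. By (\ref{contr}) and
(\ref{limits}) we obtain $1-\theta\le\gamma A\|\varphi\|^2=\gamma$, a
contradiction. \halmos

\section{Long, short and negative memories}

We classify memory by the growth of partial sums, as proposed in
\cite[Section 4.1]{P13}.

\begin{definition}\label{defmem}
A linear process has memory parameter $\delta$ if, for some slowly varying
$\ell$, the finite-dimensional distributions of
$S_{[nt]}/(n^{1/\al+\delta}\ell(n))$ converge to those of a non-degenerate
process of the following kind: an $S\al S$ L\'evy motion if $\delta=0$, and
a linear fractional stable motion with index $H=1/\al+\delta\in(0,1)$ if
$\delta\ne0$.
\end{definition}

The cases $\delta>0$, $\delta=0$ and $\delta<0$ are long, short and
negative memory. Bounded $\sigma_n$ is called strongly negative memory in
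\cite{P13}. By Theorem~\ref{main}, every linear process shares its
$\al$-covariances at all non-zero lags with a linear process of strongly
negative memory. So no condition on $(\rho_n)_{n\ge1}$ alone can force long
or short memory. The next theorem says what such a condition can exclude.

\begin{teo}\label{memory}
Let $f$ be admissible and $0\le\eta<1$. Suppose that
$\inf_{\la\ne0}|\la|^\eta f(\la)>0$, and that
$f(\la)=O(|\la|^{-\eta-\epsilon})$ as $\la\to0$, for every $\epsilon>0$.
Then the set of memory parameters of the linear processes with
$\rho_n=\hat f(n)$ for all $n\in\Z$ is
$$
\begin{array}{ll}
\big(-1/\al,\ \eta(1-1/\al)\big], & \mbox{if }\ 1<\al<2,\\[1mm]
\big(-1/\al,\ 1-1/\al\big)\cup\{0\}, & \mbox{if }\ 0<\al\le1 .
\end{array}
$$
\end{teo}

For $\al\le1$ these are all the values which Definition~\ref{defmem}
permits. For $\al=2$ the only possible value would be $\eta/2$, which is
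the limit of the right endpoint as $\al\to2$.

We shall use the limit theorem of Astrauskas \cite{A} in the following
special case. Let $\delta\ne0$ and $0<1/\al+\delta<1$. If a filter $g$ and
its partial sums satisfy
\begin{equation}\label{regular}
g_j\sim\delta j^{\delta-1}\ell(j),\qquad B_j\sim j^\delta\ell(j),
\end{equation}
then its linear process has memory parameter $\delta$, with this $\ell$.
(For stable innovations this amounts to the convergence of
$(B_{[nt]-[nx]}-B_{-[nx]})/(n^\delta\ell(n))$ to
$(t-x)_+^\delta-(-x)_+^\delta$ in $L^\al(dx)$, which follows from Potter's
bounds.) The limit is unchanged if we add to the filter any $b$ with
$\sigma_n(b)=o(n^{1/\al+\delta}\ell(n))$.

\medskip
{\it Proof of Theorem \ref{memory}.} We first show that no other values
occur. For $\al\le1$ there is nothing to prove. Let $\al>1$. Since
$|D_n(\la)|\le\min(n,\pi/|\la|)$, for small $\epsilon>0$ we have
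$$
\sum_{j,k=1}^n\rho_{j-k}=\frac1{2\pi}\int_\T|D_n|^2f\,d\la
=O(n^{1+\eta+\epsilon}).
$$
Theorem~\ref{ineq} gives
$\sigma_n^\al=O(n^{1+(\eta+\epsilon)(\al-1)})$. If the memory parameter is
$\delta$, then $\sigma_n/(n^{1/\al+\delta}\ell(n))$ has a positive limit.
Hence $\delta\le\eta(1-1/\al)$.

Conversely, let $\delta$ belong to the stated set. It is enough to find a
filter $a$ with memory parameter $\delta$ to which
Proposition~\ref{complete} applies. Indeed, the filter $ta+b$ then has the
required $\al$-covariance. It has the same memory parameter, because
$\sigma_n(b)$ is bounded and $1/\al+\delta>0$. Note that the proposition
may be used with any exponent in $[0,\eta]$ in place of $\eta$.

{\it The case $\delta=0$.} Take $a=(1,0,0,\dots)$.

{\it The case $\delta<0$.} Here $0<H=1/\al+\delta<1$. Let $g$ be the filter
with partial sums $B_0=0$ and $B_j=j^\delta$, $j\ge1$. It satisfies
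(\ref{regular}) with $\ell=1$. Choose an integer $p$ with $pH>1$ and
$p|\delta|\al>2$. Let $a$ have partial sums $B_0'=0$ and
$$
B_j'=k^{p\delta}\qquad\mbox{for }\ k^p\le j<(k+1)^p,\quad k\ge1 .
$$
Then $a$ vanishes outside the $p$-th powers, and
$|a_{k^p}|\le Ck^{p\delta-1}$. So $\sum|a_j|^{\al/2}<\infty$ and $\Psi_a$
is continuous. Proposition~\ref{complete} applies with exponent zero.

We have $|B_j-B_j'|\le Cj^{\delta-1/p}$. Put $J=n^{p/(p-1)}$. For $j>J$ the
interval $(j,j+n]$ contains at most one $p$-th power. Splitting the sum
which defines $\sigma_n$ at $J$, we get
$$
\sigma_n(a-g)^\al\le C\sum_{1\le j\le2J}j^{\al(\delta-1/p)}
+Cn\sum_{k^p>J}k^{\al(p\delta-1)}+Cn^\al\sum_{j>J}j^{\al(\delta-1)} .
$$
Each of the three terms is $O(n^{\al(pH-1)/(p-1)})$. This is
$o(n^{\al H})$, since $H<1$. So $a$ has memory parameter $\delta$.

{\it The case $\delta>0$.} Here $\al>1$. Only the lower bound on $f$ is
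needed now, so after decreasing $\eta$ we may assume that
$\delta=\eta(1-1/\al)$. Let $g_0=g_1=0$ and
$g_j=j^{\delta-1}(\log_2j)^{-3}$ for $j\ge2$. This filter satisfies
(\ref{regular}). We thin it at random. For $k\ge1$ and
$j\in I_k=[2^k,2^{k+1})$ put
$$
v_k=2^{-k\eta/\al}k^{-3},\qquad p_j=g_j/v_k\le2^{-k(1-\eta)},\qquad
a_j=v_k\chi_j ,
$$
where the $\chi_j$ are independent Bernoulli variables with means $p_j$.
Put $a_0=a_1=0$. Then $\E a_j=g_j$ and
$\E\sum a_j^\al\le\sum k^{-3\al}<\infty$. We show that almost every
realization of $a$ is suitable.

For independent centered $Y_i$ and $1\le\al\le2$, the von Bahr--Esseen
inequality \cite{BE} states that $\E|\sum Y_i|^\al\le2\sum\E|Y_i|^\al$.
Hence
$$
\E\,\sigma_n(a-g)^\al\le2n\sum_j\E|a_j-g_j|^\al\le Cn .
$$
By the Borel--Cantelli lemma, almost surely
$\sigma_{2^k}(a-g)^\al\le k^22^k$ for all large $k$. The sequence
$\sigma_n$ is subadditive, so the binary expansion of $n$ gives
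$\sigma_n(a-g)=O(n^{1/\al}\log^2n)$. Thus $a$ has memory parameter
$\delta$.

Next let $Z_k(\la)=\sum_{j\in I_k}(\chi_j-p_j)e^{ij\la}$. Its real and
imaginary parts are sums of independent centered terms bounded by one, and
have variance at most $2^{k\eta}$. By Bernstein's inequality, for large $k$
and fixed $\la$, each of them exceeds $3\sqrt k\,2^{k\eta/2}$ in modulus
with probability at most $2e^{-3k}$. Apply this at $4^k$ equally spaced
points, and use $|Z_k'|\le2\cdot4^k$. The Borel--Cantelli lemma shows that,
almost surely,
\begin{equation}\label{Z}
\|Z_k\|_\infty=O(\sqrt k\,2^{k\eta/2}).
\end{equation}
Taking $\la=0$, we see that $a$ has $O(2^{k\eta})$ non-zero entries in
$I_k$. As $\eta<1$, it has arbitrarily long runs of zeros.

The numbers $p_j$ decrease on $I_k$, so summation by parts gives
$$
\Big|\sum_{j\in I_k}p_je^{ij\la}\Big|
\le2^{k\eta}\min\Big(1,\frac{\pi}{2^k|\la|}\Big)
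\le\pi^{\eta/2}\,2^{k\eta/2}|\la|^{-\eta/2}.
$$
Together with (\ref{Z}) this yields
$$
\sup_\la|\la|^{\eta/2}\Big\|\sum_{j\in I_k}\psi(a_j)e^{ij\la}\Big\|
=O\big(v_k^{\al/2}\sqrt k\,2^{k\eta/2}\big)=O\big(k^{(1-3\al)/2}\big).
$$
These bounds are summable, because $\al>1$. So $|\la|^{\eta/2}\Psi_a(\la)$
is a.e.\ the sum of a uniformly convergent series of continuous functions,
and Proposition~\ref{complete} applies. \halmos

\begin{cor}\label{power}
Let $1<\al<2$ and $\gamma>0$. A linear process with memory parameter
$\delta$ and with $\rho_n=n^{-\gamma}$ for all $n\ge1$ exists if and only
if
$$
-1/\al<\delta\le(1-\gamma)_+\,(1-1/\al).
$$
\end{cor}

{\it Proof of Corollary \ref{power}.} The function
$2\sum_{n\ge1}n^{-\gamma}\cos n\la$ is integrable, has Fourier coefficients
$|n|^{-\gamma}$ for $n\ne0$, and is continuous outside the origin. At the
origin it is equivalent to a positive multiple of $|\la|^{\gamma-1}$ if
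$\gamma<1$, and of $\log(1/|\la|)$ if $\gamma=1$. For $\gamma>1$ it is
continuous there; see \cite[Chapter V]{Z}. After adding a large constant we
can apply Theorem~\ref{memory} with $\eta=(1-\gamma)_+$. The proof of the
upper bound for $\delta$ does not depend on the value of $\rho_0$. \halmos

It is instructive to compare this with the filters $c_j=(1+j)^{-\beta}$,
for $1<\al<2$. If $1/\al<\beta<1/(\al-1)$, then $\rho_n$ is of order
$n^{-\gamma}$ with $\gamma=\al\beta-1$, by \cite{P13}. Long memory occurs
for $\beta<1$, that is, for $\gamma<\al-1$. Accordingly, it was observed in
\cite{P13} that for positive filters of power type the series
$\sum|\rho_n|^{1/(\al-1)}$ distinguishes long from short memory.
Corollary~\ref{power} shows that neither half of this test extends to
general filters. For $\al-1<\gamma<1$ the series converges and long memory
is possible. For $\gamma\le\al-1$ it diverges and short memory is possible.
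The exact decay exponent which excludes long memory is $\gamma=1$, for
every $1<\al<2$.

\section{Extensions and open problems}

1) Both the existence of a density and its semicontinuity are due to the
linear structure. For general stationary $S\al S$ sequences, the possible
$(\rho_n)_{n\ge1}$ are exactly the Fourier coefficients of finite symmetric
non-negative measures on $\T$. Necessity follows from (\ref{general}) and
Herglotz's theorem. For sufficiency take $X_j=\int\xi_j\,dM$, where the
control measure is the probability under which the sequence (\ref{xi}) is
defined. Then $\rho_n=2^{\al/2-2}\,\E\cos n\Lambda$ for $n\ne0$. It remains
to choose the law of $\Lambda$ and to rescale.

\medskip
2) Condition (\ref{adm}) is sufficient and its constant is optimal, but it
is not necessary: the density of the filter $(1,-1)$ vanishes at the
origin. We do not have a description of all the densities $h_c$.

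\medskip
3) The filters constructed here change sign and are far from regular. It
would be interesting to know the analogues of Theorems~\ref{main} and
\ref{memory} for non-negative filters, and an analogue of
Theorem~\ref{memory} for the directional memory of fields defined in
\cite{P13}.

\end{document}
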